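# Perturbed Local Descent and the Round Complexity of Federated Learning under Bounded Gradient Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Haddadpour and Mahdavi analyzed local descent methods for non-convex federated objectives whose gradient diversity is at most $\lambda$. Even as $\lambda\to1$, their bounds and the later refinements require as many communication rounds as fully synchronous gradient descent. We show that small diversity can save a polynomial factor. Our method adds Gaussian noise to the local steps of one device and has a few other devices check the resulting path. With $E$ local steps in dimension $d$, it multiplies the round complexity of gradient descent by
$$O\big(1/E+\min\{1,\,d(\lambda-1)\}\big).$$
This holds for general non-convex objectives and under the Polyak–Łojasiewicz condition. The dimension can be replaced by a normalized bound on the trace of the Hessian, and the analysis covers device sampling and stochastic gradients. We also prove that the factor is optimal, up to logarithms, among all randomized algorithms whenever $d$ is at least polylogarithmic.

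## 1 Introduction

In federated learning, $p$ devices with different data jointly solve
$$\min_{w\in\mathbb R^d} f(w):=\sum_{j=1}^p q_jf_j(w),\qquad q_j\ge0,\quad \sum_jq_j=1. \tag{1}$$
Synchronization is expensive, so devices take $E$ local steps between communication rounds. The question is how many rounds these steps save.

Haddadpour and Mahdavi [5] studied this question when the *gradient diversity* $\sum_jq_j\|\nabla f_j\|^2/\|\nabla f\|^2$ is at most $\lambda$. Their main theorem for local gradient descent (GD), Theorem 4.1 in [5], gives linear convergence under the Polyak–Łojasiewicz (PL) condition. Their Theorem 4.4 treats local stochastic gradient descent (SGD) on general non-convex objectives.

Both results require a step size $O(1/(LE))$, where $L$ is the smoothness constant. A whole round is therefore credited with at most the progress of one gradient step. The sharper analysis of Koloskova et al. [9] has the same limitation. Yet at $\lambda=1$ all gradients agree, and one device can solve (1) alone.

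We determine how the number of rounds behaves in between. Table 1 gives the answer for exact gradients.

| Method | Rounds under PL, for $f-f^*\le\varepsilon$ | Rounds in general, for $\Vert\nabla f\Vert\le\epsilon$ |
|---|---|---|
| Local GD [5] | $O(\lambda\kappa^2\log(\Delta/\varepsilon))$ | $O((\sqrt\lambda+\lambda/E)L\Delta/\epsilon^2)$ |
| Local GD [9] | – | $O(\sqrt\lambda\,L\Delta/\epsilon^2)$ |
| Synchronous GD | $O(\kappa\log(\Delta/\varepsilon))$ | $O(L\Delta/\epsilon^2)$ |
| **Theorem 4.1** | $O(1+\vartheta\kappa\log(\Delta/\varepsilon))$ | $O(1+\vartheta L\Delta/\epsilon^2)$ |
| **Theorem 4.4** (any algorithm, $r=d$) | $\tilde\Omega(\vartheta\kappa)$ | $\tilde\Omega(\vartheta L\Delta/\epsilon^2)$ |

*Table 1. Here $\vartheta=1/E+\min\{1,r(\lambda-1)\}$, and $r\le d$ is an effective dimension (Definition 1). The condition number is $\kappa=L/\mu$, and $\Delta$ bounds the initial gap.*

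### 1.1 Contributions

- **Fewer rounds.** We attain the iteration complexity of centralized GD while communicating only once every $\Theta(1/(r(\lambda-1)))$ steps. With $r=d$, this needs no assumption beyond those of [5], and only $f$ has to be smooth. To our knowledge, it is the first polynomial saving over synchronous GD for this class.
- **Sampling and noise.** When diversity and noise are small, logarithmically many devices per round suffice. When noise dominates, the same algorithm recovers the rate $O(1/\sqrt{KT})$ of [5] for $K$ devices and $T$ samples per device, up to a logarithm.
- **A matching lower bound.** No algorithm improves on $\vartheta$ by more than logarithmic factors. In particular, polynomial savings are possible in the worst case only when $\lambda-1\ll1/d$.

The upper bounds concern a new algorithm. We make no new claim about plain periodic averaging.

**Organization.** Section 2 reviews related work. Section 3 presents the algorithm and simplified results. Section 4 gives the precise statements, and Section 5 lists open questions. The proofs are in the appendix.

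**Notation.** Norms are Euclidean or operator norms. We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. Tildes on $O$ and $\Omega$ hide polylogarithmic factors in the problem parameters.

## 2 Additional Related Research

**Local SGD under gradient dissimilarity.** Gradient diversity was introduced in [21]. Refinements of the analysis in [5] include [8, 9, 18]. Qin, Etesami and Uribe [16] show that the restriction to step sizes $O(1/(LE))$ is necessary for local SGD on a non-convex example with strong growth.

**Provable benefits of local steps.** Known benefits rest on further structure, such as convexity [19], weak convexity [11], or similar Hessians [8, 14, 15, 17]. FedChain [6] assumes an additive dissimilarity bound for every device and uses loss values to decide whether to keep a local run. Under PL, it reduces the initial gap but keeps the contraction rate $1/\kappa$ per round.

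**Lower bounds.** We use chain functions and random rotations as in [2, 20], and the idea of splitting a chain among devices from [1]. Sequential GD is optimal under PL in high dimension [22]. It is also optimal for finding stationary points already in small fixed dimension [13, 23], which accounts for the term $1/E$ in the non-convex case. The new part of our lower bound is the term $\min\{1,d(\lambda-1)\}$.

**Borrowed tools.** Drafting a sequence and checking it in parallel is the idea behind speculative decoding [10]. Comparing noisy trajectories by relative entropy is standard in sampling [3]. Using noise to control adaptivity comes from adaptive data analysis, for example [4]. The Hessian trace serves as an effective dimension in [12], and our robust mean is the one analyzed in [7].

## 3 Perturbed Local Federated Optimization

### 3.1 Setting

All $f_j$ are differentiable. We use the following assumptions.

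**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(w^{(0)})-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2 (Gradient diversity).** For all $w$, $\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2$. Equivalently,
$$\sum_jq_j\|\nabla f_j(w)-\nabla f(w)\|^2\le(\lambda-1)\|\nabla f(w)\|^2.$$

**Assumption 3 (Local variance).** A fresh mini-batch of size $B$ on device $j$ gives a vector $g$ with $\mathbb Eg=\nabla f_j(w)$ and $\mathbb E\|g-\nabla f_j(w)\|^2\le C_1\|\nabla f_j(w)\|^2+\sigma^2/B$.

**Assumption 4 (PL, used only where stated).** For some $0<\mu\le L$ and all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.

**Definition 1.** A number $r\ge1$ is an *effective dimension* of $f$ if
$$\mathbb Ef(w+s\xi)\le f(w)+rLs^2/2\qquad\text{for all }w\text{ and }s,\quad\xi\sim\mathcal N(0,I_d).$$

By smoothness, $r=d$ always qualifies. If $f$ is $C^2$, it suffices that $\operatorname{tr}\nabla^2f\le rL$, since $\frac{d}{dt}\mathbb Ef(w+\sqrt t\xi)=\frac12\mathbb E\operatorname{tr}\nabla^2f(w+\sqrt t\xi)$. For example, an average of losses $\varphi_i(\langle a_i,w\rangle)$ with $\|a_i\|\le1$ and $|\varphi_i''|\le L$ admits $r=1$ in every dimension.

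### 3.2 Perturbed local descent (PLD)

For $g\in\mathbb R^d$, define the random direction
$$V(g)=g+S\xi,\qquad S=\frac{\|g\|}{\sqrt r}\,e^{Z/\sqrt r}, \tag{2}$$
where $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_d)$ are drawn independently at each use. The noise scale is random because otherwise, in high dimension, the length of the noise would reveal $\|g\|$ almost exactly.

The *robust mean* of $K=kb$ vectors is formed by splitting them into $k$ groups of size $b$ and averaging each group. For each group average, find the smallest ball centered there that contains more than half of the averages. Return the center with the smallest radius.

> **Algorithm 1: PLD$(E,K,\epsilon)$.** Set $\eta=1/(9L)$ and $w=w^{(0)}$. Repeat the following cycle of two communication rounds.
>
> 1. **Draft.** Sample one device $j\sim q$ and set $y_0=w$. For $t=0,\dots,E-2$, the device computes a stochastic gradient $g_t$ at $y_t$ and sets $y_{t+1}=y_t-\eta V(g_t)$. It returns the points and gradients.
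> 2. **Check.** Sample $K$ devices independently from $q$. Each returns fresh stochastic gradients at $y_0,\dots,y_{E-1}$. Let $\hat g_t$ be their robust mean at $y_t$.
> 3. **Scan.** The server inspects $y_0,y_1,\dots$ in order.
>    - If $\|\hat g_t\|\le2\epsilon$, it outputs $y_t$ and stops.
>    - Otherwise, if $t=E-1$ or $\|g_t-\hat g_t\|>\|\hat g_t\|/4$, it sets $w=y_t-\eta\hat g_t$ and ends the cycle.
>    - Otherwise, it accepts the step to $y_{t+1}$.

The step size depends on neither $E$ nor $\lambda$. For $E=1$, PLD is mini-batch SGD with a robust mean.

**Theorem 3.1 (informal).** *With exact gradients and $K=\tilde O(\lambda)$, PLD finds an $\epsilon$-stationary point in $O(1+\vartheta L\Delta/\epsilon^2)$ rounds. Under PL, it reaches gap $\varepsilon$ in $O(1+\vartheta\kappa\log(\Delta/\varepsilon))$ rounds.*

**Comparison to past work.** Suppose $r(\lambda-1)=\kappa^{-1/2}$ and $E=\lceil\sqrt\kappa\rceil$. To reach gap $\varepsilon$, the bound of [5] needs $O(\kappa^2\log(\Delta/\varepsilon))$ rounds and synchronous GD needs $O(\kappa\log(\Delta/\varepsilon))$. PLD needs $O(\sqrt\kappa\log(\Delta/\varepsilon))$. Once $r(\lambda-1)$ and $1/E$ fall below $1/(\kappa\log(\Delta/\varepsilon))$, constantly many rounds suffice.

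### 3.3 Limits of local computation

**Theorem 3.2 (informal).** *If $d$ is at least polylogarithmic, the bounds of Theorem 3.1 with $r=d$ are optimal up to logarithmic factors, for every $E$ and $\lambda$.*

**Comparison to past work.** The constructions in [1, 2, 20] let the dimension grow with the length of the chain. Here $d$ is prescribed and may be much smaller than that length. Since every smooth function on $\mathbb R^d$ admits $r=d$, the dependence on $r$ cannot be improved either.

## 4 Convergence Analysis

Assumption 2 says that a random device is accurate at a *fixed* point. It says nothing about device $j$ at a point chosen by device $j$. Small errors can steer each device into its own small region where its gradient is useless.

The perturbation prevents this. Consider an ideal path that uses $V(\nabla f)$ at every step. This path is independent of $j$, so Assumption 2 applies along it. The relative entropy between the ideal and local paths is an expectation along the ideal path, and it grows by $O(r(\lambda-1))$ per step. The two paths therefore have similar laws for about $1/(r(\lambda-1))$ steps, even though they need not stay close in space.

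### 4.1 Convergence of PLD

Define
$$\nu=\lambda-1+C_1\lambda+\frac{\sigma^2}{B\epsilon^2},\qquad M(w)=\max\{\|\nabla f(w)\|,\epsilon\}.$$
By Assumptions 2 and 3, a stochastic gradient $g$ of a random device $j\sim q$ at a fixed point $w$ satisfies
$$\mathbb Eg=\nabla f(w),\qquad \mathbb E\|g-\nabla f(w)\|^2\le\nu M(w)^2. \tag{3}$$

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $r$ be an effective dimension of $f$, and put $N_\epsilon=24L\Delta/\epsilon^2$. Under Assumption 4, one may instead put $N_\epsilon=12\kappa\ln_+(\mu\Delta/\epsilon^2)+25\kappa$. Define*
$$H=\min\Big\{E,\ 1+\Big\lfloor\frac1{512r\nu}\Big\rfloor\Big\},\qquad \bar J=2\Big(1+\frac{N_\epsilon}H\Big),$$
*with $H=E$ if $\nu=0$. Run PLD with $k=\lceil8\ln(20E\bar J)\rceil$ groups of size $b=\max\{1,\lceil3600\nu\rceil\}$. With probability at least $9/10$, it stops within*
$$40\bar J=O\Big(1+N_\epsilon\Big(\frac1E+\min\{1,r\nu\}\Big)\Big)$$
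*rounds and outputs $\hat w$ with $\|\nabla f(\hat w)\|\le3\epsilon$. Under Assumption 4, this gives $f(\hat w)-f^*\le9\epsilon^2/(2\mu)$.*

The proof is in Appendix A.

**Remark 1.** The proof uses Assumptions 2 and 3 only through (3). An additive term $\zeta^2$ on the right side of Assumption 2 is therefore allowed, and it adds $\zeta^2/\epsilon^2$ to $\nu$. If only $K'<K$ devices can be reached at once, the check can be spread over $\lceil K/K'\rceil$ rounds.

**Corollary 4.2.** *Let $C_1=0$, and allow each sampled device $n$ samples per round. For suitable $B$ and $E$ with $BE\le n$, PLD uses $K=\tilde O(\lambda+\sigma^2/(n\epsilon^2))$ devices and*
$$O\Big(1+\frac{L\Delta}{\epsilon^2}\min\Big\{1,\ \frac1n+r(\lambda-1)+\frac\sigma\epsilon\sqrt{\frac rn}\Big\}\Big)\quad\text{rounds.}$$

**Remark 2.** For $K$ fully participating devices, the bound in [9, Theorem 2] reads
$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(\sqrt\lambda+\frac{\sigma}{\epsilon\sqrt n}+\frac{\sigma^2}{Kn\epsilon^2}\Big)\Big),$$
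which never falls below $L\Delta/\epsilon^2$. When $\sigma^2/(n\epsilon^2)\ge\lambda$ and $\epsilon^2\le L\Delta$, Corollary 4.2 uses $\tilde O(L\Delta\sigma^2/\epsilon^4)$ samples in total, which is the linear speedup of [5]. Our saving in rounds occurs in a different regime, where $n\gg r\sigma^2/\epsilon^2$.

PLD sends $O(E)$ vectors per message. If every device can report its loss, $O(1)$ vectors suffice.

**Proposition 4.3.** *Let Assumptions 1 and 2 hold, with exact values and gradients and full participation. There is a universal $c>0$ such that the following holds whenever $E(d+\ln E)(\lambda-1)\le c$. A variant of PLD with messages of $O(d)$ numbers finds an $\epsilon$-stationary point in $O(1+L\Delta/(E\epsilon^2))$ expected rounds. Under Assumption 4, it reaches gap $\varepsilon$ in $O(1+(\kappa/E)\ln_+(\Delta/\varepsilon))$ expected rounds.*

The corollary and the proposition are proved in Appendix B.

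### 4.2 A lower bound for all algorithms

In each round of an *$(R,E)$-algorithm*, every device makes up to $E$ adaptive queries for its exact value and gradient, at arbitrary points. All information is then shared. After $R$ rounds, the algorithm outputs any point $\hat w$. Randomness, computation and message length are unrestricted. We take $w^{(0)}=0$.

**Theorem 4.4.** *There are universal constants $m_0,c_0$ with the following property. Let $\lambda\ge1$. Let $X\ge1$ denote $L\Delta/\epsilon^2$ in case (a) and $\kappa$ in case (b), and put $m=m_0+\lceil\log_2(dEX)\rceil$. Suppose that $d\ge m^{10}$ and*
$$1\le R\le\frac{X}{m^{c_0}}\Big(\frac1E+\min\{1,d(\lambda-1)\}\Big). \tag{4}$$
*Then there is a random instance on $\mathbb R^d$ with at most $4^m$ equally weighted devices, in which every $f_j$ is $L$-smooth and Assumption 2 holds, such that:*

*(a) $f(0)-f^*\le\Delta$, and every $(R,E)$-algorithm has $\|\nabla f(\hat w)\|>\epsilon$ with probability at least $3/4$;*

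*(b) respectively, $f$ is $\mu$-PL, and every $(R,E)$-algorithm has $f(\hat w)-f^*\ge(f(0)-f^*)/3>0$ with probability at least $3/4$.*

The proof is in Appendix C. The instance consists of about $X$ stages that must be solved in order. At each stage, a fraction $1/H$ of the devices receives a gradient error of size about $d^{-1/2}$. This error doubles repeatedly and leads each such device to a dead end. Different devices have different dead ends, so the mean squared error at any point is only $\tilde O(1/(Hd))$. Each device meets a dead end once every $H$ stages, so a round completes at most $H$ stages.

## 5 Conclusion and Future Directions

Under bounded gradient diversity, the value of local steps is governed by $d(\lambda-1)$. Perturbed local descent saves this factor in rounds, and no algorithm saves polynomially more.

Three questions remain open. The lower bound uses exact oracles, so it does not show that the noise term in Corollary 4.2 is optimal. It also uses polynomially many devices, and fewer rounds may suffice when $p$ is small. Finally, we obtain short messages and logarithmic participation separately, and we do not know whether they can be combined at the same round complexity.

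# Appendix

Lemmas are stated where they are used and proved in Appendix D.

## A Proof of Theorem 4.1

Call an estimate $\hat g_t$ *accurate* if $\|\hat g_t-\nabla f(y_t)\|\le M(y_t)/10$.

**Lemma A.1.** *Given the past and the current draft, each $\hat g_t$ is accurate with probability at least $1-e^{-k/8}$.*

**Lemma A.2.** *If $\|a-\nabla f(y)\|\le\|\nabla f(y)\|/2$, then both $f(y-\eta a)$ and $\mathbb Ef(y-\eta V(a))$ are at most $f(y)-\|\nabla f(y)\|^2/(24L)$.*

Call step $t$ of a draft *regular* if
$$\|\nabla f(y_t)\|>\epsilon\quad\text{and}\quad\|g_t-\nabla f(y_t)\|\le\|\nabla f(y_t)\|/8.$$
Call the draft *$h$-good* if either its first $h$ steps are regular, or its first irregular step has $\|\nabla f(y_t)\|\le\epsilon$.

**Lemma A.3.** *If $512r\nu h\le1$, a draft from any starting point is $h$-good with probability at least $3/4$. For exact gradients, this also holds with $\epsilon=0$ and $\nu=\lambda-1$.*

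**Step 1: consequences of accuracy.** Suppose $\hat g_t$ is accurate, and write $G=\|\nabla f(y_t)\|$. If the algorithm stops at $y_t$, then $G\le\max\{\epsilon,20\epsilon/9\}\le3\epsilon$.

If it does not stop, then $G>\epsilon$, because otherwise $\|\hat g_t\|\le1.1\epsilon$. Hence $\|\hat g_t-\nabla f(y_t)\|\le G/10$. This has two consequences.

- An accepted step satisfies $\|g_t-\nabla f(y_t)\|\le(\frac{11}{40}+\frac1{10})G\le G/2$.
- A regular step with $t<E-1$ is accepted, since $\|g_t-\hat g_t\|\le\frac9{40}G\le\|\hat g_t\|/4$.

**Step 2: the number of steps.** List the inspected points of all cycles in order as $x_0,x_1,\dots$. Call an inspection *terminal* if its estimate is inaccurate or the algorithm stops there. Let $\tau$ be the index of the first terminal inspection.

Let $\mathcal F_n$ contain the history through the inspection of $x_n$. It excludes the perturbation $(Z,\xi)$ drawn at $x_n$ and the later part of that cycle. The decision at $x_n$ does not use this perturbation, which is therefore independent of $\mathcal F_n$. On $\{\tau>n\}$, Step 1 and Lemma A.2 give
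$$\|\nabla f(x_n)\|>\epsilon,\qquad \mathbb E[f(x_{n+1})\mid\mathcal F_n]\le f(x_n)-\frac{\|\nabla f(x_n)\|^2}{24L}.$$

Put $D_n=\mathbb E[(f(x_n)-f^*)\mathbf 1\{\tau\ge n\}]$. Then $D_{n+1}\le D_n-\frac{\epsilon^2}{24L}\mathbb P(\tau>n)$. Summing from $n$ onward gives
$$\mathbb E\tau\le n+24LD_n/\epsilon^2\qquad\text{for every }n.$$
In the general case, take $n=0$. Under PL we also have $D_{n+1}\le(1-\frac1{12\kappa})D_n$, so $n=\lceil12\kappa\ln_+(\mu\Delta/\epsilon^2)\rceil$ gives $D_n\le\epsilon^2/\mu$. In both cases, $\mathbb E\tau\le N_\epsilon$.

**Step 3: the number of cycles.** Let $J$ be the number of the cycle that contains the first terminal inspection. By Lemma A.3, each cycle has an $(H-1)$-good draft with conditional probability at least $3/4$.

Consider such a cycle with no terminal inspection. Its regular steps are accepted. A first irregular step at $t<H-1$ would thus be inspected, and it would be terminal because $\|\nabla f(y_t)\|\le\epsilon$. So the first $H-1$ steps are accepted, and the cycle inspects at least $H$ points.

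It follows that at most $1+\tau/H$ of the first $J$ cycles have good drafts. The event $\{J\ge i\}$ is determined before cycle $i$, so
$$\tfrac34\,\mathbb EJ\le1+\mathbb E\tau/H,\qquad\text{and hence}\qquad\mathbb EJ\le\bar J.$$

By Markov's inequality, $\mathbb P(J>20\bar J)\le1/20$. By Lemma A.1, the probability of an inaccurate estimate in the first $J$ cycles is at most $\bar JEe^{-k/8}\le1/20$. Outside these two events, PLD stops within $40\bar J$ rounds with an accurate estimate, and Step 1 applies. Finally, $1/H\le1/E+\min\{1,512r\nu\}$. ∎

## B Proofs of Corollary 4.2 and Proposition 4.3

**Corollary 4.2.** Put $u=(\sigma/\epsilon)\sqrt{r/n}$. If $u>1$, take $B=n$ and $E=1$. Otherwise take $B=\max\{1,\lceil un\rceil\}$ and $E=\lfloor n/B\rfloor$. In the second case, $1/E\le2u+2/n$ and $r\sigma^2/(B\epsilon^2)\le u$, so $\nu\le\lambda$. Theorem 4.1 gives the claim in both cases. ∎

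**Proposition 4.3.** Use (2) with $r=C(d+\ln E)$, for a large universal constant $C$. A random device drafts $E$ steps. It returns only $y_E$ and $y_I$, where $I$ is uniform on $\{0,\dots,E-1\}$. Every device reports $f_j(w)$, $f_j(y_E)$ and $\nabla f_j(y_I)$. The server outputs $y_I$ if $\|\nabla f(y_I)\|\le\epsilon$. Otherwise it keeps the better of $w$ and $y_E$.

By Gaussian tail bounds and a union bound, with probability at least $3/4$ all $E$ perturbations satisfy $Z\le\sqrt r$ and $\|\xi\|\le\sqrt r/(4e)$. Then $\|S\xi\|\le\|g_t\|/4$ at every step. For small $c$, Lemma A.3 applies with $h=E$ and threshold zero. Both events hold together with probability at least $1/2$.

On their intersection, every step satisfies
$$\|V(g_t)-\nabla f(y_t)\|\le\Big(\frac18+\frac9{32}\Big)\|\nabla f(y_t)\|.$$
This includes the steps after a stationary point is reached, since the local gradient vanishes there and the path stays fixed. By Lemma A.2, each step lowers $f$ by at least $\|\nabla f(y_t)\|^2/(24L)$.

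Thus either half of the points $y_t$ are $\epsilon$-stationary, or $f$ drops by $E\epsilon^2/(48L)$. Each cycle therefore stops or achieves this drop with probability at least $1/4$. Since $f(w)$ never increases, the expected number of cycles is at most $4(1+48L\Delta/(E\epsilon^2))$.

Under PL, omit the stopping test. Each cycle then contracts the gap by $e^{-E/(12\kappa)}$ with probability at least $1/2$, which gives the second bound. ∎

## C Proof of Theorem 4.4

Notation introduced here is local to the lower bound. The letter $C$ denotes universal constants, and $m_0$ is large compared with them. We write $A\lesssim B$ for $A\le m^CB$. All functions have locally Lipschitz gradients, and Hessian bounds hold almost everywhere.

Let $N=2^k$ satisfy $4m^2\le N\le X$. Its value is fixed in Section C.6. Write $w=(x,y_1,\dots,y_k)$, where each $y_i$ has dimension $\lfloor d/(2m)\rfloor$. Since $k\le m$, the block $x$ has dimension at least $d/2$.

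Fix smooth nondecreasing functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $0\le\Phi\le4$, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

Put
$$\Gamma(t)=1-\Psi(|t|),\quad\pi(x)=\Gamma\Big(\frac{\|x\|}{2m^2}\Big),\quad\rho(v)=\sqrt{1+\|v\|^2},\quad\beta=m^{-4},\quad\gamma=\frac\beta{100}.$$

### C.1 Stages

For each stage $\ell\in[N]$, independently draw a uniformly random orthonormal frame in the $x$-block. It consists of vectors $u_i$ for $i\in[m]$ and $v_{i,j}$ for $i\in[m-1]$, $j\in[m]$. We suppress $\ell$ when it is clear. With $a_0=1$ and $a_i=\langle u_i,x\rangle$, define
$$P_\ell(x)=-\pi(x)\sum_{i=1}^m\Psi(a_{i-1})\Phi(a_i)\in[-4m,0],\qquad\tau_\ell(x)=\pi(x)\Psi(a_m).$$
The function $\tau_\ell$ signals that the stage is complete.

**Lemma C.1.** *We have $\|\nabla P_\ell\|,\|\nabla^2P_\ell\|,|\langle\nabla P_\ell,x\rangle|\le Cm$. The same three quantities for $\tau_\ell$ are at most $C$. If $\|\nabla(P_\ell+\rho/2)(x)\|<1/(4m^2)$, then $\|x\|<m^2$ and $\tau_\ell(x)=1$.*

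### C.2 Joining the stages

Place the stages in order at the leaves of a complete binary tree. Label each internal node by the last leaf of its left subtree. The labels are $1,\dots,N-1$, and the root has label $N/2$.

For node $\ell$ at height $i$, draw an independent uniform unit vector $e_\ell$ in the $y_i$-block. Let $\chi$ be the step from $0$ to $1$ with $\chi'(t)=4\min\{t,1-t\}_+$. Note that $\min\{\chi,1-\chi\}=(\chi')^2/8$. Define
$$z_\ell=\langle e_\ell,y_i\rangle-\frac{\rho(y_i)}2+\frac{\tau_\ell(x)}{\rho(y_i)},\qquad\chi_\ell=\chi(2^{-i/2}z_\ell).$$

Let $A_i=(4m+i)2^i$ and $J_i=A_i-A_{i-1}=A_{i-1}+2^i$. Assign the function $Q=P_\ell$ to leaf $\ell$. To node $\ell$ at height $i$, whose left and right children have functions $Q^-$ and $Q^+$, assign
$$Q=(1-\chi_\ell)Q^-+\chi_\ell(Q^+-J_i).$$
By induction, $Q\in[-A_i,0]$ and $Q^--Q^++J_i\in[2^i,A_i]$.

Let $W_\ell$ be the product of the weights $\chi$ or $1-\chi$ along the path from the root to leaf $\ell$. Then $\sum_\ell W_\ell=1$, and $Q_{\rm root}=\sum_\ell W_\ell(P_\ell-b_\ell)$ for deterministic numbers $b_\ell$. Set
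$$F=Q_{\rm root}+\frac{\rho(x)}2+\beta\sum_{i=1}^k\rho(y_i).$$

**Lemma C.2.** *At height $i$, $\|\nabla Q\|\le Cm2^{i/2}$ and $|\langle\nabla Q,w\rangle|\le Cm2^i$. Moreover, $\|\nabla^2F\|\lesssim1$ and $\sum_\ell(\|\nabla W_\ell\|+\|\nabla^2W_\ell\|)\lesssim1$.*

**Lemma C.3.** *If $\|\nabla F(w)\|\le\gamma$, then $F(w)\le-A_k+N$.*

Put $\delta(w)=(\|w\|-m^6N)_+$ and $U=F+A_k-N+\delta^2/2$. For $\|w\|\ge m^6N$, Lemma C.2 gives
$$\langle\nabla F,w\rangle\ge\beta(\|w\|-m-1)-CmN\ge\gamma\|w\|.$$
Also $U\le A_k+(m+1)(1+\|w\|)+\delta^2\lesssim N(\gamma+\delta)^2$. Together with Lemma C.3, these bounds give
$$U>0\quad\Longrightarrow\quad\|\nabla U\|\ge\gamma+\delta\quad\text{and}\quad U\lesssim N\|\nabla U\|^2. \tag{5}$$

The function $U$ is coercive, so (5) implies $\min U\le0$. Since $U\ge-N$ and $\|\nabla^2U\|\lesssim1$, we also have $\|\nabla U\|^2\lesssim N$ on $\{U\le2N\}$.

Let $\phi(u)=u_+^2/(2N)$ for $u\le N$, and $\phi(u)=u-N/2$ for $u\ge N$. Define
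$$G=\phi(U),\qquad\omega=\Psi(U/(2N)).$$
The bound on $\nabla U$ and the chain rule give $\|\nabla^2G\|,\|\nabla\omega\|,\|\nabla^2\omega\|\lesssim1$.

### C.3 Dead ends

Let $\theta_i=\min\{2^{i-1}m^4/\sqrt d,\ 1/m\}$. Since $m^{10}\le d\le2^m$, we have $\theta_1=m^4/\sqrt d$ and $\theta_{m-1}=1/m$.

Fix a stage and a sign vector $s\in\{\pm1\}^m$. For $i\in[m-1]$, define
$$\tilde u_i=u_i+\theta_i\sum_js_jv_{i,j},\qquad o_{i,j}=v_{i,j}-\theta_is_ju_i,\qquad I_i=\prod_j\Gamma\Big(\frac{4\langle o_{i,j},x\rangle}{\theta_i}\Big).$$
The vectors $o_{i,j}$ and $u_m$ are orthogonal to all of $\tilde u_1,\dots,\tilde u_{m-1}$. With $\tilde a_i=\langle\tilde u_i,x\rangle$ and $\tilde a_0=I_0=1$, let
$$h_{\ell,s}=\pi\sum_{i=1}^{m-1}I_{i-1}I_i\big[\Psi(a_{i-1})\Phi(a_i)-\Psi(\tilde a_{i-1})\Phi(\tilde a_i)\big]+\pi I_{m-1}\Psi(a_{m-1})\Phi(a_m).$$

Consider the open set of points $x$ for which
$$\|x\|>2m^2\qquad\text{or}\qquad|\langle o_{i,j},x\rangle|<\theta_1/8\ \text{ for all }i,j. \tag{6}$$
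On this set, either $\pi=0$ or every $I_i=1$. Hence
$$P_\ell+h_{\ell,s}=-\pi\sum_{i=1}^{m-1}\Psi(\tilde a_{i-1})\Phi(\tilde a_i). \tag{7}$$
The right side depends on the frame only through the vectors $\tilde u_i$.

**Lemma C.4.** *We have $|h_{\ell,s}|\le4m$ and $\|\nabla h_{\ell,s}\|,\|\nabla^2h_{\ell,s}\|\lesssim1$. For every frame and every $x$, a uniformly random $s$ satisfies $\mathbb E_s[h_{\ell,s}^2+\|\nabla h_{\ell,s}\|^2]\lesssim1/d$.*

### C.4 The devices

For a positive integer $H$, index the devices by $(c,s)\in[H]\times\{\pm1\}^m$ and set
$$f_{c,s}=G+\omega\sum_{\ell\equiv c\ (\mathrm{mod}\ H)}W_\ell h_{\ell,s}. \tag{8}$$
By Lemmas C.2 and C.4, every $f_{c,s}$ is $L_0$-smooth for some $L_0\lesssim1$.

Each stage is assigned to a fraction $1/H$ of the devices. Minkowski's inequality and the same lemmas therefore give, at every point,
$$\big(\mathbb E_{c,s}\|\nabla f_{c,s}-\nabla G\|^2\big)^{1/2}\lesssim\frac1{\sqrt{Hd}}\sum_\ell\big(\omega W_\ell+\|\nabla(\omega W_\ell)\|\big)\lesssim\frac1{\sqrt{Hd}}.$$
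Choose $H=\lceil m^C/(d\min\{1,\lambda-1\})\rceil$, with $C$ large enough that
$$\mathbb E_{c,s}\|\nabla f_{c,s}-\nabla G\|^2\le\min\{1,\lambda-1\}\,\gamma^2/4. \tag{9}$$
For $\lambda=1$, put $H=\infty$. We use the devices (8) if $H<E$. Otherwise we use identical devices $f_j=G$, for which (9) is trivial.

Let $f$ be the average objective. We check the assumptions in two regions.

- On $\{U\le N\}$, all devices have the value and gradient of $G$. By (5), $\|\nabla f\|^2\ge2\gamma^2f/N$.
- On $\{U\ge N\}$, (5) and (9) give $\|\nabla f\|\ge\|\nabla U\|/2\ge\gamma/2$. By (9), the variance of the local gradients is at most $(\lambda-1)\|\nabla f\|^2$. Also $|f-G|\le4m\le N/4$, so $0<f\le U\lesssim N\|\nabla f\|^2$.

Thus Assumption 2 holds, $f^*=0$, and $f$ is $\mu_0$-PL with $1/\mu_0\lesssim N$. Since $U(0)\le A_k$, we also have $f(0)\le5mN$.

### C.5 What the algorithm can learn

Call $w$ *$\ell$-blind* if both of the following hold for every node $\ell'\ge\ell$, where $i$ is the height of $\ell'$:

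- $\langle e_{\ell'},y_i\rangle<\rho(y_i)/2$;
- $\|x\|>2m^2$, or $\langle u_m,x\rangle<1/2$ for the vector $u_m$ of stage $\ell'$.

Near such a point, $\tau_{\ell'}=0$ and $\chi_{\ell'}=0$ for all $\ell'\ge\ell$. Each leaf $\ell'>\ell$ lies in the right subtree of node $\ell'-1$, so $W_{\ell'}=0$ there.

If $\ell\le N/2$, then $\chi_{N/2}=0$ at the root, and so
$$U\ge A_k-A_{k-1}-N\ge2mN,\qquad\omega=1,\qquad G=U-N/2. \tag{10}$$

Let $\Omega_\ell$ consist of the frame of stage $\ell$ and the vector $e_\ell$. Near an $\ell$-blind point with $\ell\le N/2$, each device's function is therefore given by a fixed formula. This formula involves only $\Omega_1,\dots,\Omega_{\ell-1}$ and the device's version of stage $\ell$, which is either $P_\ell$ or $P_\ell+h_{\ell,s}$.

**Claim.** *If $R\min\{H,E\}<N/2$, the output is $(N/2)$-blind with probability at least $3/4$.*

*Proof.* Fix the algorithm's random seed.

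Suppose first that $H<E$. Then $H<N$, so there are at most $4^m$ devices. Run the algorithm against a simulated oracle. In round $t$, put $\ell=(t-1)H+c$ and answer device $(c,s)$ using the $\ell$-blind formula, with (7) in place of $P_\ell+h_{\ell,s}$.

In this run, all answers from earlier rounds depend only on $\Omega_1,\dots,\Omega_{(t-1)H}$. Hence every query of device $(c,s)$ in round $t$ is determined by $\Omega_1,\dots,\Omega_{\ell-1}$ and that device's vectors $\tilde u_i$ at stage $\ell$. Condition on these data.

The conditional law of the frame of stage $\ell$ is invariant under orthogonal maps that fix the $\tilde u_i$. So $u_m$ and each $o_{i,j}$ are uniform on spheres of radius at most $2$ in a subspace of dimension at least $d/4$. The later frames and the vectors $e_{\ell'}$ with $\ell'\ge\ell$ keep their original laws.

A uniform unit vector $v$ in an $n$-dimensional subspace satisfies
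$$\mathbb P(|\langle v,x\rangle|\ge a\|x\|)\le2e^{-na^2/2}\qquad(x\ne0).$$
When $\|x\|\le2m^2$, apply this in the $x$-block with $a=\theta_1/(32m^2)=m^2/(32\sqrt d)$. In the other blocks, apply it with $a=1/2$. Each inequality required for $\ell$-blindness or for (6) then fails with probability at most $2e^{-m^4/8192}$.

The output is determined by $\Omega_1,\dots,\Omega_{RH}$, so the same bound applies to each inequality required for it to be $(N/2)$-blind. There are at most $2^{Cm}$ inequalities in total, so all hold with probability at least $3/4$. On that event, every simulated value and gradient is correct. By induction over the queries, the simulated and real runs coincide.

Now suppose $H\ge E$, so the devices are identical. Number the $RE$ local query times consecutively, and answer at time $\ell$ using the $\ell$-blind formula for $G$. Queries at time $\ell$ depend only on $\Omega_1,\dots,\Omega_{\ell-1}$, and the output depends only on $\Omega_1,\dots,\Omega_{RE}$. The same union bound proves the claim. ∎

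### C.6 Scaling

By (10) and Section C.4, an $(N/2)$-blind output satisfies
$$\|\nabla f(\hat w)\|\ge\gamma/2,\qquad f(\hat w)\ge(2m-1)N\ge f(0)/3.$$
The origin is itself blind, so $f(0)>0$.

For (a), replace each $f_j(w)$ by $(La^2/L_0)f_j(w/a)$, with $a=4L_0\epsilon/(L\gamma)$. The new functions are $L$-smooth, the output has gradient norm at least $2\epsilon$, and the initial gap is $\lesssim N\epsilon^2/L$.

For (b), multiply each $f_j$ by $L/L_0$. The condition number is then at most $L_0/\mu_0\lesssim N$. Neither rescaling changes the gradient diversity.

In both cases, the requirements are met by the largest power of two $N\le X/m^C$, for a large enough $C$. The choice of $H$ gives
$$\min\{H,E\}\big(1/E+\min\{1,d(\lambda-1)\}\big)\lesssim1.$$
For large $c_0$, condition (4) therefore implies both $N\ge4m^2$ and $R\min\{H,E\}<N/2$. ∎

## D Proof of Omitted Lemmas

### D.1 Lemma A.1

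The checking devices are independent of the draft. By (3) and Chebyshev's inequality, each group average is within $a=M(y_t)/30$ of $\nabla f(y_t)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are this close with probability at least $1-e^{-k/8}$.

On that event, the selected ball has radius at most $2a$ and contains one of these close averages. Its center is thus within $3a$ of $\nabla f(y_t)$. ∎

### D.2 Lemma A.2

Smoothness gives
$$f(y-\eta a)\le f(y)-\frac\eta2\|\nabla f(y)\|^2+\frac\eta2\|a-\nabla f(y)\|^2-\frac\eta2(1-L\eta)\|a\|^2.$$
By Definition 1, the perturbation adds at most
$$\tfrac12rL\eta^2\,\mathbb ES^2=\tfrac12L\eta^2e^{2/r}\|a\|^2$$
in expectation. The last term of the first display absorbs this, because $L\eta(1+e^2)\le1$. The remaining decrease is at least $\frac38\eta\|\nabla f(y)\|^2=\|\nabla f(y)\|^2/(24L)$. ∎

### D.3 Lemma A.3

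Let $\mathcal K_a$ be the joint law of $(\ln S,V(a))$ in (2), for $a\ne0$. Its first component is $\mathcal N(\ln(\|a\|/\sqrt r),1/r)$. Given $S$, its second component is $\mathcal N(a,S^2I)$. If $\theta=\|g-a\|/\|a\|\le1/8$, the chain rule gives
$$\mathrm{KL}(\mathcal K_a\,\|\,\mathcal K_g)=\frac r2\ln^2\frac{\|g\|}{\|a\|}+\frac r2e^{2/r}\theta^2\le5r\theta^2. \tag{11}$$

Define two laws for a transcript of $h$ steps. Under both, draw $j\sim q$. At step $t$, draw $g_t$ from the oracle of device $j$ at $y_t$, then draw $(S_t,V_t)$, and set $y_{t+1}=y_t-\eta V_t$.

- Under $\mathsf P$, always generate $(S_t,V_t)$ by applying (2) to $\nabla f(y_t)$.
- Under $\mathsf Q$, apply (2) to $g_t$ if the step is regular, and to $\nabla f(y_t)$ otherwise.

The law $\mathsf Q$ agrees with the real draft through the pair $(y_t,g_t)$ of the first irregular step. So both give the same probability of being $h$-good.

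Under $\mathsf P$, the point $y_t$ is independent of $j$. Let $\theta_t=\|g_t-\nabla f(y_t)\|/\|\nabla f(y_t)\|$ if $\|\nabla f(y_t)\|>\epsilon$, and let $\theta_t=0$ otherwise. By (3), $\mathbb E_{\mathsf P}\theta_t^2\le\nu$. Hence
$$\mathsf P(\text{not }h\text{-good})\le\sum_{t<h}\mathsf P(\theta_t>1/8)\le64h\nu\le1/8.$$

The two laws differ only in how $(S_t,V_t)$ is drawn at regular steps. The chain rule and (11) give
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le5r\sum_{t<h}\mathbb E_{\mathsf P}\theta_t^2\le5/512.$$
By Pinsker's inequality, their total variation distance is less than $1/8$. Thus $\mathsf Q(\text{not }h\text{-good})\le1/4$. ∎

### D.4 Lemma C.1

The derivative bounds follow from the product rule, since $\Psi$ and $\Phi$ are bounded and their derivatives have compact support.

If $\|x\|\ge m^2$, the derivative of $\pi$ contributes nonnegatively to the radial derivative of $P_\ell$. The radial derivative of $P_\ell+\rho/2$ is therefore at least
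$$\frac{\|x\|}{2\rho(x)}-\frac{Cm}{\|x\|}\ge\frac14.$$

If $\|x\|<m^2$, then $\pi=1$ near $x$. Suppose some $a_i<1$, and take the first such $i$. The derivative along $u_i$ is at most $-\Phi'(a_i)+a_i/(2\rho(x))$. This is at most $-1/2$ when $|a_i|\le1$, and at most $-1/(4m^2)$ when $a_i<-1$. A smaller gradient thus forces every $a_i\ge1$, and so $\tau_\ell=1$. ∎

### D.5 Lemma C.2

Fix a node at height $i$, and abbreviate $y=y_i$ and $\rho=\rho(y_i)$. Direct differentiation and Lemma C.1 give
$$\|\nabla z\|\le C,\qquad\|\nabla^2z\|\le C/\rho,\qquad z\le2\rho,\qquad|\langle\nabla z,w\rangle-z|\le C.$$
Since $\chi'(2^{-i/2}z)\le\min\{2,\,8\cdot2^{-i/2}\rho\}$, it follows that
$$\|\nabla\chi_\ell\|\le C2^{-i/2},\qquad\|\nabla^2\chi_\ell\|\le C2^{-i}. \tag{12}$$

Next,
$$\nabla Q=(1-\chi_\ell)\nabla Q^-+\chi_\ell\nabla Q^+-t\nabla z,\qquad t=2^{-i/2}\chi'(2^{-i/2}z)\,(Q^--Q^++J_i). \tag{13}$$
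Here $0\le t\le10m2^{i/2}$, and $t>0$ only if $0<z<2^{i/2}$. Height $i$ therefore adds at most $Cm2^{i/2}$ to the bound on $\|\nabla Q\|$, and at most $Cm2^i$ to the bound on $|\langle\nabla Q,w\rangle|$. Summing these geometric series proves the first two claims.

By (12), each height adds at most $Cm$ to the Hessian bound, so $\|\nabla^2F\|\le Cm^2$.

Finally, let $S_i'$ and $S_i''$ bound the sums of the norms of the first and second derivatives of the leaf weights within a subtree of height $i$. The product rule and (12) give $S_i'\le S_{i-1}'+C$ and $S_i''\le S_{i-1}''+CS_{i-1}'+C$. Both sequences start at zero, so both are $\lesssim1$. ∎

### D.6 Lemma C.3

At a node of height $i$, with the same abbreviations,
$$\nabla_yz=e-\alpha\frac y\rho,\qquad\alpha=\frac12+\frac\tau{\rho^2}.$$
For $u=\|y\|/\rho$, we have $\alpha u\le\frac32u-u^3\le1/\sqrt2$. Hence $\|\nabla_yz\|\ge1/4$.

Follow the path from the root that turns right exactly when $\chi_\ell>1/2$. We show by downward induction that every node on this path satisfies
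$$\|-t\nabla_yz+\beta y/\rho\|\le\beta/50. \tag{14}$$
At the root, the left side equals $\|\nabla_{y_k}F\|\le\gamma$.

Wherever (14) holds, $t\le8\beta$. Since $Q^--Q^++J_i\ge2^i$, this gives
$$\chi'(2^{-i/2}z)\le8\beta2^{-i/2},\qquad\min\{\chi_\ell,1-\chi_\ell\}\le8\beta^22^{-i}. \tag{15}$$
By (13) and Lemma C.2, passing to the chosen child changes the gradient of $Q$ by at most $Cm\beta^22^{-i/2}$ in the blocks $y_1,\dots,y_{i-1}$. It changes the gradient by at most $C\beta$ in the block $x$. The first errors sum to at most $Cm\beta^2\le\beta/100$, so (14) holds at the next node.

At the final leaf $\ell^*$, we obtain
$$\|\nabla(P_{\ell^*}+\rho/2)(x)\|\le\gamma+Cm\beta<1/(4m^2).$$
Lemma C.1 gives $\|x\|<m^2$ and $\tau_{\ell^*}=1$.

Inequality (14) can be written as $\|(t\alpha+\beta)y/\rho-te\|\le\beta/50$. So $y/\rho$ is within $1/50$ of a nonnegative multiple of $e$. Therefore $\langle e,y\rangle\ge\|y\|-\rho/25\ge0.96\rho-1$, and
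$$z\ge0.46\rho-1+\tau/\rho. \tag{16}$$

Suppose $\ell^*<N$. Then the path passes through node $\ell^*$ and turns left there, so (15) gives $z\le2\beta$ at that node. But $\tau_{\ell^*}=1$, so (16) gives $z\ge2\sqrt{0.46}-1>1/3$, a contradiction. Hence the path always turns right, and (15) yields
$$Q_{\rm root}\le-\sum_iJ_i+\sum_i8\beta^22^{-i}A_i\le-A_k+4m+1.$$

It remains to bound $\rho(y_i)$ along the path. If $t=0$, then (14) gives $\rho\le2$. If $t>0$, then $z<2^{i/2}$, and (16) gives $\rho\le5\cdot2^{i/2}$. Consequently,
$$F\le-A_k+2m^2+\sqrt N\le-A_k+N.\qquad∎$$

### D.7 Lemma C.4

Write $h_{\ell,s}=T_1+\dots+T_m$, in the order of its definition. Each $|T_i|\le4$.

On the support of $I_i$, we have $|\langle o_{i,j},x\rangle|\le\theta_i/4$. Therefore
$$|s_j\langle v_{i,j},x\rangle-\theta_ia_i|\le\theta_i/4,\qquad|\tilde a_i-(1+m\theta_i^2)a_i|\le m\theta_i^2/4. \tag{17}$$
On the support of $\pi I_i$, this gives $|\tilde a_i-a_i|\lesssim\theta_i^2$. Also $\|\tilde u_i-u_i\|=\sqrt m\,\theta_i$.

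Let $i<m$. On the support of $\pi I_{i-1}I_i$, the bracket in $T_i$ thus has value $\lesssim\theta_i^2$, gradient $\lesssim\theta_i$ and Hessian $\lesssim1$. Consecutive values of $\theta$ differ by at most a factor of two. So the first and second derivatives of $\pi I_{i-1}I_i$ are $\lesssim\theta_i^{-1}$ and $\lesssim\theta_i^{-2}$. The product rule gives
$$|T_i|\lesssim\theta_i^2,\qquad\|\nabla T_i\|\lesssim\theta_i,\qquad\|\nabla^2T_i\|\lesssim1.$$
Since $\theta_{m-1}=1/m$, the first two derivatives of $T_m$ are also $\lesssim1$.

Now let $i\ge2$, and let $x$ lie in the support of $T_i$. Then $x$ lies in the support of $I_{i-1}$, and $\max\{a_{i-1},\tilde a_{i-1}\}\ge1/2$. Since $m\theta_{i-1}^2\le1/m$, the second inequality in (17) gives $a_{i-1}\ge1/3$. The first then gives $s_j\langle v_{i-1,j},x\rangle>0$ for every $j$. This determines $s$.

For fixed $x$ and $i\ge2$, the term $T_i$ and its gradient are therefore nonzero for at most one sign vector $s$. Summing over $i$,
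$$\mathbb E_s\big[h_{\ell,s}^2+\|\nabla h_{\ell,s}\|^2\big]\lesssim\theta_1^2+2^{-m}\lesssim1/d.\qquad∎$$
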